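# An Exact Criterion for the Integration of Nonconvex Functions in Locally Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a function on a Hausdorff locally convex space whose Fenchel subdifferential has nonempty graph. We give a necessary and sufficient condition on $\partial f$ for the integration formula of Correa, Hantoute and Salas to hold for every $g$ with $\partial f\subseteq\partial g$. No epi-pointedness, semicontinuity or completeness is assumed. For epi-pointed functions on Banach or semi-reflexive spaces, it follows that their SDPD hypothesis can be replaced by strong density of the range of $\partial f$ in $\operatorname{dom}f^*$. In general spaces the same is true of a modified formula, and we show that a modification is needed even for SDPD functions. We also answer their closing question by exhibiting an SDPD Banach space without the Radon-Nikodým property.

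## 1. Introduction

Moreau [14], in Hilbert spaces, and Rockafellar [18, 19], in Banach spaces, proved that two proper lower semicontinuous (lsc) convex functions with $\partial f\subseteq\partial g$ differ by a constant. For nonconvex $f$, one asks whether $\partial f$ still determines the closed convex envelope $\overline{\rm co}\,f$. This is so for lsc *epi-pointed* functions, those for which $\operatorname{dom}f^*$ has nonempty interior, in finite dimensions [3] and in spaces with the Radon-Nikodým property (RNP) [6]. In [6] the inclusion $\partial f\subseteq\partial g$ yields
$$\overline{\rm co}\,f=\overline{(\overline{\rm co}\,g)\,\Box\,\sigma_{\operatorname{dom}f^*}}+c\quad\text{for some }c\in\mathbb R.\tag{1}$$
Nonconvex data in normed spaces are also treated in [13]. The later results of [7] hold in locally convex spaces, but assume inclusions between $\varepsilon$-subdifferentials.

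Correa, Hantoute and Salas [8, Theorem 4.8] state (1) in locally convex spaces for *SDPD* functions. These are the epi-pointed functions such that
$$\partial f^*(x^*)=\overline{\rm co}^{\,w^{**}}\big[(\partial f)^{-1}(x^*)\big]\tag{2}$$
on a $\tau(X^*,X^{**})$-dense subset of the interior of $\operatorname{dom}f^*$.

We replace this sufficient condition by an exact one. Suppose that $\partial f$ has nonempty graph. Theorem 4.4 shows that (1) holds for all $g$ with $\partial f\subseteq\partial g$ if and only if
$$\sup\Big\{\langle y^*,x_1-y\rangle+\sum_{i=1}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle+\langle x_n^*,y-x_n\rangle\ :\ n\ge1,\ x_i^*\in\partial f(x_i)\Big\}\ge0$$
for every $y\in X$ and every $y^*$ in the weak-star closure of $\operatorname{dom}f^*$. The case $n=1$ of this test already gives the following results.

* For epi-pointed functions, it suffices that the right side of (2) be *nonempty* on a strongly dense subset of $\operatorname{dom}f^*$ (Theorem 4.6). This gives (1) in Banach and semi-reflexive spaces, and a modified formula in all spaces. It covers functions for which (2) fails at every point (Example 5.1).
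* Formula (1) holds for a class of nonconvex integral functionals on $L^p$ that need not be epi-pointed (Proposition 5.2).

The modification just mentioned is unavoidable: with the inf-convolution taken in $X$, (1) can fail for an SDPD function on an incomplete normed space (Example 4.7). The criterion also shows that, on any locally convex space, a proper lsc convex function with nonempty subdifferential graph is determined by that graph in Rockafellar's sense exactly when the graph is maximal cyclically monotone (Corollary 4.5).

Cyclic sums go back to Rockafellar [18]. Up to the duality product, the supremum above is the Fitzpatrick function of infinite order of Bartz, Bauschke, Borwein, Reich and Wang [1], who computed it for convex lsc functions on Banach spaces. Extremal antiderivatives are studied in [2], and sufficient conditions for uniqueness of transport potentials in [10]. The case $n=1$ is a version on $X\times X^*$ of Simons' condition (NI) [21]. To our knowledge, it is new that nonnegativity of the supremum forces uniqueness of the antiderivative.

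Section 2 sets the notation, and Section 3 contains three facts on conjugate functions. The integration theorems are proved in Section 4. Section 5 gives examples and shows that the class of SDPD Banach spaces is strictly larger than the class of spaces with the RNP.

## 2. Notation

Throughout, $X$ is a real Hausdorff locally convex space. Its dual $X^*$ carries the weak-star topology $w^*$ and the strong topology $\beta$. The bidual is $X^{**}=(X^*,\beta)^*$, with weak-star topology $w^{**}$. The Mackey topology $\tau(X^*,X^{**})$ is finer than $\beta$ and has the same closed convex sets.

Functions take values in $\mathbb R_\infty=\mathbb R\cup\{+\infty\}$, and $\Gamma_0(X)$ is the set of proper lsc convex ones. We write $f^*$ for the conjugate, $\partial f$ for the Fenchel subdifferential, $I_A$ for the indicator function and $\sigma_A$ for the support function. The operator $\partial f^*$ takes values in $X^{**}$. In (1), the support function, the inf-convolution $\Box$ and the lsc hull are taken on $X$. Operators are identified with their graphs, and $\operatorname{dom}M$, $\operatorname{Im}M$ are the two projections of $M\subseteq X\times X^*$.

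An *antiderivative* of a nonempty set $M\subseteq X\times X^*$ is any function $g$ with $M\subseteq\partial g$. In that case $g^*$ is finite on $\operatorname{Im}M$, and $\overline{\rm co}\,g\in\Gamma_0(X)$ is an antiderivative with the same conjugate.

Let $f$ and $g$ be antiderivatives of $M$. The convex function $(\overline{\rm co}\,g)\Box\sigma_{\operatorname{dom}f^*}$ has the proper conjugate $g^*+I_{\overline{\operatorname{dom}f^*}^{\,w^*}}$. By biconjugation,
$$\text{(1) holds}\iff g^*=f^*+c\ \text{ on }\ \overline{\operatorname{dom}f^*}^{\,w^*}.\tag{3}$$
The same equality on $\operatorname{dom}f^*$ alone gives the modified formula
$$\overline{\rm co}\,f(x)=\sup_{x^*\in\operatorname{dom}f^*}\{\langle x^*,x\rangle-g^*(x^*)\}+c,\qquad x\in X.\tag{4}$$

We use the Brøndsted-Rockafellar theorem [5] in the following form. If $X$ is Banach, $h\in\Gamma_0(X)$, $\varepsilon>0$ and $h(x)+h^*(x^*)\le\langle x^*,x\rangle+\varepsilon^2$, then some $(z,z^*)\in\partial h$ satisfies $\|z-x\|\le\varepsilon$ and $\|z^*-x^*\|\le\varepsilon$. In particular, $\operatorname{Im}\partial h$ is dense in $\operatorname{dom}h^*$.

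## 3. Preliminary results on conjugate functions

For a proper function $f$, let $U_f$ be the algebraic interior of $\operatorname{dom}f^*$. We call $f$ *epi-pointed* if $U_f\ne\emptyset$. By the first lemma, this agrees with the notion used in [8] to define SDPD functions.

**Lemma 3.1.** *The set $U_f$ is the set of points at which $f^*$ is finite and $\beta$-continuous. The same holds with $\tau(X^*,X^{**})$ in place of $\beta$.*

*Proof.* Let $p\in U_f$. Since $f^*$ is continuous at $p$ along every line, the set $V=\{v:f^*(p\pm v)\le f^*(p)+1\}$ is absorbing. It is also convex, symmetric and $w^*$-closed. Hence it is the polar of a bounded subset of $X$, and so a $\beta$-neighborhood of zero. Being bounded above near $p$, the convex function $f^*$ is $\beta$-continuous at $p$, and therefore $\tau(X^*,X^{**})$-continuous there. The converse is clear. □

**Lemma 3.2.** *Let $a_1,a_2:[0,1]\to\mathbb R_\infty$ be lsc, convex and finite on $[0,1)$. If they have a common subgradient at every point of $(0,1)$, then $a_1(1)-a_1(0)=a_2(1)-a_2(0)$.*

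*Proof.* On $(0,1)$ both functions are locally Lipschitz, and their derivatives agree outside a countable set. So $a_1-a_2$ is constant there. By convexity and lower semicontinuity, the endpoint values are the limits of the interior values. □

The next lemma passes from the norm closure to the weak-star closure. It uses Phelps' idea of approximating boundary points by weak-star support points [16].

**Lemma 3.3.** *Let $X$ be a Banach space, $f$ epi-pointed and $g$ proper. If $g^*=f^*+c$ on the norm closure $C$ of $\operatorname{dom}f^*$, then the equality holds on $\overline C^{\,w^*}$.*

*Proof.* Since $f^*=+\infty$ outside $C$, it suffices to show that a point $q\in\operatorname{dom}g^*\setminus C$ does not belong to $\overline C^{\,w^*}$.

Choose $p$ and $\rho>0$ with $p+\rho B_{X^*}\subseteq U_f$. Let $b$ be the last point of $[p,q]$ in $C$, so that $q=b+\lambda(b-p)$ with $\lambda>0$. As $g^*$ is finite at $q$ and near $p$, we have $b\in U_g$. By Lemma 3.1, $g^*\le k$ on a closed ball $B$ with center $b$ and radius $\eta>0$, for some $k\in\mathbb R$. Thus
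$$K:=B\cap C=B\cap\{f^*\le k-c\}$$
is convex and $w^*$-compact.

Fix $0<\varepsilon<\min\{1,\eta,\lambda\rho/(1+\lambda)\}$. Some point within distance $\varepsilon^2$ of $b$ lies outside $K$. Separating it from $K$ gives $x\in X$ with $\|x\|=1$ and $\sigma_K(x)\le\langle b,x\rangle+\varepsilon^2$. The Brøndsted-Rockafellar theorem then gives $(z,z^*)\in\partial\sigma_K$ with $z\ne0$ and $\|z^*-b\|\le\varepsilon$. We normalize $\|z\|=1$.

The point $z^*$ maximizes $\langle\cdot,z\rangle$ on $K$ and is interior to $B$, so it maximizes this functional on the convex set $C$. In particular $\langle z^*-p,z\rangle\ge\rho$. Hence
$$\langle q-z^*,z\rangle=\lambda\langle z^*-p,z\rangle+(1+\lambda)\langle b-z^*,z\rangle\ge\lambda\rho-(1+\lambda)\varepsilon>0,$$
and $z$ strictly separates $q$ from $C$. □

## 4. Main result: An exact integration theorem

In this section $M$ is a nonempty subset of $X\times X^*$.

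**Definition 4.1 (Cyclic gap).** A *chain* in $M$ is a finite sequence $\gamma=((x_i,x_i^*))_{i=1}^n$ in $M$, with $n\ge1$. Put $x_\gamma=x_1$ and
$$\ell_\gamma(y)=\sum_{i=1}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle+\langle x_n^*,y-x_n\rangle,\qquad s_\gamma(y,y^*)=\ell_\gamma(y)+\langle y^*,x_\gamma-y\rangle.$$
The *cyclic gap* of $M$ is $\Delta_M=\sup_\gamma s_\gamma$.

Adding the subgradient inequalities along a chain shows that every antiderivative $g$ of $M$ satisfies
$$g(x_\gamma)+\ell_\gamma(y)\le g(y),\qquad y\in X.\tag{5}$$
Chains with one term show that
$$\inf_{(x,x^*)\in M}\langle x^*-y^*,x-y\rangle\le0\quad\Longrightarrow\quad\Delta_M(y,y^*)\ge0.\tag{6}$$

The key observation is that a nonnegative gap lets us minimize two antiderivatives simultaneously.

**Lemma 4.2.** *Let $g_1,g_2$ be convex antiderivatives of $M$, and let $r\in X^*$ satisfy $\Delta_M(y,r)\ge0$ for all $y\in X$. Then there is a sequence $(z_k)$ in $X$ such that*
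$$\langle r,z_k\rangle-g_j(z_k)\to g_j^*(r)\in\mathbb R_\infty\qquad(j=1,2).$$

*Proof.* Fix $y_j\in\operatorname{dom}g_j$ and $\varepsilon>0$. Let $D\subseteq\mathbb R^2$ be the convex hull of the points $(s_\gamma(y_1,r),s_\gamma(y_2,r))$, where $\gamma$ ranges over all chains.

Suppose that $D$ misses the quadrant $(-\varepsilon,\infty)^2$. Separation gives $\lambda\in[0,1]$ such that
$$\lambda s_\gamma(y_1,r)+(1-\lambda)s_\gamma(y_2,r)\le-\varepsilon\quad\text{for all }\gamma.$$
Each $s_\gamma(\cdot,r)$ is affine, so $\Delta_M(\lambda y_1+(1-\lambda)y_2,r)\le-\varepsilon$, a contradiction.

There are therefore finitely many chains $\gamma_i$ and convex weights $\theta_i$ with $\sum_i\theta_is_{\gamma_i}(y_j,r)>-\varepsilon$ for $j=1,2$. Inequality (5) can be written as
$$g_j(x_\gamma)-\langle r,x_\gamma\rangle+s_\gamma(y_j,r)\le g_j(y_j)-\langle r,y_j\rangle.$$
By convexity, the point $z=\sum_i\theta_ix_{\gamma_i}$ satisfies
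$$g_j(z)-\langle r,z\rangle\le g_j(y_j)-\langle r,y_j\rangle+\varepsilon\qquad(j=1,2).$$
Now let $y_j$ run through a minimizing sequence of $g_j-r$, and let $\varepsilon\to0$. □

**Proposition 4.3.** *Let $p\in\operatorname{Im}M$ and $q\in X^*$. Suppose that $\Delta_M(y,p+t(q-p))\ge0$ for all $y\in X$ and $t\in(0,1)$. Then $g^*(q)-g^*(p)\in\mathbb R_\infty$ has the same value for all antiderivatives $g$ of $M$.*

*Proof.* Let $g_1,g_2$ be antiderivatives. We may assume that they are convex. Put $a_j(t)=g_j^*(p+t(q-p))$ for $t\in[0,1]$. Both $a_j(0)$ are finite. There is nothing to prove if both $a_j(1)$ are infinite, so we may assume that $a_1$ is finite on $[0,1]$.

Fix $t\in(0,1)$, and take $(z_k)$ from Lemma 4.2 for $r=p+t(q-p)$. With $m_k=\langle q-p,z_k\rangle$, we have
$$a_j(s)\ge\langle r,z_k\rangle-g_j(z_k)+(s-t)m_k,\qquad s\in[0,1].$$
The cases $j=1$, $s\in\{0,1\}$ show that $(m_k)$ is bounded. If $m$ is a cluster point of this sequence, then
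$$a_j(s)\ge a_j(t)+(s-t)m,\qquad s\in[0,1],\ j=1,2.$$
Taking $j=2$ and $s=0$ shows that $a_2(t)$ is finite. So $m$ is a common subgradient of $a_1$ and $a_2$ at $t$, and Lemma 3.2 applies. □

We come to the main theorem. It allows the inclusion of subdifferentials to be known only on a part $M$ of the graph of $\partial f$.

**Theorem 4.4.** *Let $f:X\to\mathbb R_\infty$ be any function, let $\emptyset\ne M\subseteq\partial f$, and let $Q\subseteq X^*$ be a convex set containing $\operatorname{dom}f^*$. The following are equivalent.*

*(a) For every $g:X\to\mathbb R_\infty$ with $M\subseteq\partial g$, there is $c\in\mathbb R$ such that $g^*=f^*+c$ on $Q$.*

*(b) $\Delta_M\ge0$ on $X\times Q$.*

*(c) $\Delta_M(y,y^*)=\overline{\rm co}\,f(y)+f^*(y^*)-\langle y^*,y\rangle$ for all $(y,y^*)\in X\times Q$.*

*In particular, (1) holds for all such $g$ if and only if $\Delta_M\ge0$ on $X\times\overline{\operatorname{dom}f^*}^{\,w^*}$. Moreover, $\overline{\rm co}\,g$ and $\overline{\rm co}\,f$ differ by a constant for all such $g$ if and only if $\Delta_M\ge0$ on $X\times X^*$.*

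*Proof.* (c) ⇒ (b) is Fenchel's inequality.

(b) ⇒ (a). Fix $p\in\operatorname{Im}M\subseteq Q$ and put $c=g^*(p)-f^*(p)$. Proposition 4.3 applies to every $q\in Q$ and gives $g^*(q)=f^*(q)+c$.

(a) ⇒ (c). Fix $(x,x^*)\in M$ and consider Rockafellar's function
$$R=\sup\{\ell_\gamma:\gamma\text{ begins with }(x,x^*)\}.$$
By (5), $R\le f-f(x)$. Hence $R\in\Gamma_0(X)$ and $R\le\overline{\rm co}\,f-f(x)$. The chain with one term gives $R(x)=0$. Appending $(u,u^*)\in M$ to a chain gives $R(y)\ge R(u)+\langle u^*,y-u\rangle$, so $R$ is an antiderivative of $M$.

By (a), $R^*=f^*+c$ on $Q$, and evaluation at $x^*$ gives $c=f(x)$. Since $f^*=+\infty$ outside $Q$, we get $R^*\le f^*+f(x)$ on $X^*$. Conjugating, we conclude that $R=\overline{\rm co}\,f-f(x)$.

Now take the supremum over the first term of the chain. With $h=f+I_{\operatorname{dom}M}$,
$$\Delta_M(y,y^*)=\sup_{x\in\operatorname{dom}M}\{\overline{\rm co}\,f(y)-f(x)+\langle y^*,x-y\rangle\}=\overline{\rm co}\,f(y)+h^*(y^*)-\langle y^*,y\rangle.$$
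The function $h$ is an antiderivative of $M$, and $h^*=f^*$ on $\operatorname{Im}M$. So (a) gives $h^*=f^*$ on $Q$, which proves (c).

The last two assertions follow from (3) and from the choice $Q=X^*$. □

Outside Banach spaces, the subdifferential of a function in $\Gamma_0(X)$ need not be maximal. We can now show that this is the only obstruction to Rockafellar's theorem.

**Corollary 4.5.** *Let $f\in\Gamma_0(X)$ with $\partial f\neq\emptyset$. Then $\partial f$ is maximal cyclically monotone if and only if every $g\in\Gamma_0(X)$ with $\partial f\subseteq\partial g$ differs from $f$ by a constant.*

*Proof.* Suppose that $M=\partial f$ is maximal and that $\Delta_M(y,y^*)<0$. A cycle in $M\cup\{(y,y^*)\}$ through the added point splits into cycles that visit it once, and each of these has a nonpositive sum. So the enlarged set is cyclically monotone, and $(y,y^*)\in M$. This contradicts (6). Hence $\Delta_M\ge0$ on $X\times X^*$, and Theorem 4.4 applies.

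Conversely, every cyclically monotone $N\supseteq\partial f$ has an antiderivative $g\in\Gamma_0(X)$, given by Rockafellar's construction [18]. If $g=f+c$, then $N=\partial f$. □

We next remove (2) from the theorem of [8]. In Banach spaces, the first assertion below is close to the known fact that a continuous convex function is determined by a densely defined selection of its subdifferential (compare [17, Chapter 7]).

**Theorem 4.6.** *Let $f$ be epi-pointed, and let $M\subseteq\partial f$ be such that $\operatorname{Im}M$ is $\beta$-dense in $\operatorname{dom}f^*$. For every $g$ with $M\subseteq\partial g$, there is $c\in\mathbb R$ such that*
$$g^*=f^*+c\quad\text{on }\ \overline{\operatorname{dom}f^*}^{\,\beta}.\tag{7}$$
*Consequently (4) holds, and $\overline{\rm co}\,f=\overline{\rm co}\,g+c$ whenever $\operatorname{dom}g^*\subseteq\overline{\operatorname{dom}f^*}^{\,\beta}$. If $X$ is Banach or semi-reflexive, then (1) holds.*

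*Proof.* Let $r\in U_f$ and $y\in X$. By Lemma 3.1, there is a convex symmetric $\beta$-neighborhood $V$ of zero such that $|f^*-f^*(r)|\le1$ on $r+2V$ and $|\langle\cdot,y\rangle|\le1$ on $V$. Given $\delta\in(0,1)$, choose $(x,x^*)\in M$ with $x^*\in r+\delta V$. For $v\in V$,
$$\langle v,x\rangle\le f^*(x^*+v)-f^*(x^*)\le2.$$
Therefore $\langle x^*-r,x-y\rangle\le3\delta$. By (6), $\Delta_M\ge0$ on $X\times U_f$.

Fix $p\in U_f\cap\operatorname{Im}M$. If $q\in\overline{\operatorname{dom}f^*}^{\,\beta}$, then $[p,q)\subseteq U_f$, so Proposition 4.3 gives (7). The two consequences follow by conjugation.

If $X$ is semi-reflexive, the $\beta$-closure and the $w^*$-closure of a convex set coincide. If $X$ is Banach, Lemma 3.3 applies. In both cases (3) gives (1). □

Every SDPD function satisfies the hypothesis of Theorem 4.6 with $M=\partial f$. Indeed, $\partial f^*$ has nonempty values on $U_f$, so (2) at a point $x^*\in U_f$ forces $x^*\in\operatorname{Im}\partial f$.

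For SDPD functions, (7) is the identity established in the proof of [8, Theorem 4.8]. Passing from it to (1) requires the $w^*$-closure in place of the Mackey closure used there. The next example shows that this step can fail.

**Example 4.7.** Let $X$ be a proper dense subspace of a Hilbert space $H$, so that $X^*=X^{**}=H$. Fix a unit vector $e\in H\setminus X$. Write $x=\alpha e+w$ with $w\perp e$, and define on $X$
$$g(x)=\tfrac12\|x\|^2,\qquad f(x)=\tfrac12\|w\|^2+\begin{cases}\alpha^2/2,&\alpha\le0,\\ \min\{\alpha,1\},&\alpha>0.\end{cases}$$
The formula for $f$ defines a continuous function on $H$, so $f^*$ and $\partial f$ can be computed there. With $P=\{u\in H:\langle u,e\rangle\le0\}$, we find $f^*=\frac12\|\cdot\|^2+I_P$. Also $\partial f(x)=\{x\}$ for $x\in X\cap P$, and $\partial f(x)=\emptyset$ otherwise. Thus $\partial f\subseteq\partial g$.

Equality (2) holds on the dense subset $X\cap\operatorname{int}P$ of $\operatorname{int}P$, so $f$ is SDPD. However, $\sigma_P=I_{\{0\}}$ on $X$, because $e\notin X$. Formula (1) would therefore read $\overline{\rm co}\,f=g+c$, whereas $\overline{\rm co}\,f(x)=g(x)-\frac12\max\{\alpha,0\}^2$.

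## 5. Examples and SDPD spaces

The first example shows that Theorem 4.6 goes beyond SDPD functions even in Banach spaces. It is inspired by Morris' construction of extreme points that cease to be extreme in the bidual [15].

**Example 5.1.** Let $X=c_0(\mathbb N^2)$. For $z\in X^{**}=\ell_\infty(\mathbb N^2)$, put
$$\psi(z)=\sum_{n,k}2^{-n-k}(z_{n,k}-z_{n,k+1})^2.$$
On $X$, define $F=\psi+I_{B_X}$ and $f=\min\{F,F(\cdot-a)\}$, where $a\in X$ and $\|a\|>2$. The function $f$ is lsc and nonconvex, and $f^*=F^*+\max\{0,\langle\cdot,a\rangle\}$ is finite everywhere. The set $\operatorname{Im}\partial f=\operatorname{Im}\partial F$ is dense in $X^*$ by the Brøndsted-Rockafellar theorem. By Theorem 4.6, $\partial f\subseteq\partial g$ implies $\overline{\rm co}\,f=\overline{\rm co}\,g+c$.

Nevertheless, (2) fails at every $x^*$. Since $\psi$ is strictly convex on $X$, the set $(\partial f)^{-1}(x^*)$ has at most two points. So the right side of (2) is contained in $X$.

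On the other hand, $\psi$ is $w^{**}$-continuous on $B_{X^{**}}$. By Goldstine's theorem, $F^*(x^*)$ is the maximum of $x^*-\psi$ on that ball, and every maximizer belongs to $\partial F^*(x^*)$. Suppose that a maximizer $z$ lies in $X$. Choose a row $n$ on which $|z_{n,k}|\le\frac12$. Adding $\pm\frac12$ to this entire row preserves the ball and the value of $\psi$, and one of the two signs gives another maximizer. Thus $\partial F^*(x^*)\not\subseteq X$ in all cases. Finally, $\partial f^*(x^*)$ contains $\partial F^*(x^*)$ or $\partial F^*(x^*)+a$, so it is not contained in $X$.

The criterion also applies without epi-pointedness.

**Proposition 5.2.** *Let $\mu$ be a finite complete measure, $1\le p<\infty$ and $X=L^p(\mu;\mathbb R^d)$. Let $W:\mathbb R^d\to\mathbb R_\infty$ be lsc and epi-pointed, and put $f(u)=\int W(u)\,d\mu$. Then (1) holds for every $g$ with $\partial f\subseteq\partial g$.*

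*Proof.* Let $C=\overline{\operatorname{dom}W^*}$. We first claim that
$$\inf_{(a',b')\in\partial W}\langle b'-b,a'-a\rangle\le0\qquad(a\in\mathbb R^d,\ b\in C).\tag{8}$$
Fix $b_1\in U_W$ and put $b_s=b+s(b_1-b)\in U_W$ for $0<s\le1$. The function $W-b_s$ is lsc and coercive, so it has a minimizer $a_s$, and $(a_s,b_s)\in\partial W$. By monotonicity,
$$\langle b_s-b,a_s-a\rangle=s\langle b_1-b,a_s-a\rangle\le s\langle b_1-b,a_1-a\rangle.$$
Letting $s\to0$ proves (8).

The set $Q=\{r\in X^*:r(t)\in C\text{ a.e.}\}$ is convex and $w^*$-closed. It contains $\operatorname{dom}f^*$, because $f^*(r)=\int W^*(r)\,d\mu$ [20, Theorem 14.60]. Fix $y\in X$, $r\in Q$ and a dense sequence $(\alpha_k,\beta_k)$ in $\partial W$. The integrable functions
$$m_n(t)=\min_{k\le n}\langle\beta_k-r(t),\alpha_k-y(t)\rangle$$
decrease to a limit that is nonpositive a.e., by (8). Hence $\lim_n\int m_n\,d\mu\le0$.

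Choosing at each $t$ the least minimizing index gives simple functions $(x_n,x_n^*)\in\partial f$ with $\langle x_n^*-r,x_n-y\rangle=\int m_n\,d\mu$. The result follows from (6), Theorem 4.4 and (3). □

For instance, take $X=L^2[0,1]$ and the double well $W(a)=\sqrt{1+(|a|-1)^2}$. Then $\operatorname{dom}f^*\subseteq\{r:|r|\le1\}$ has empty interior, so $f$ is neither convex nor epi-pointed.

Chains with one term do not suffice for an exact criterion, and density of the range is not necessary.

**Example 5.3.** In $\mathbb R^2$, let $S$ be the boundary of $[-1,1]^2$, let $T=\{x:|x_2|<x_1<1\}$, and put $f=\|\cdot\|_\infty+I_{S\cup T}$. Then $F:=\overline{\rm co}\,f=\|\cdot\|_\infty+I_{[-1,1]^2}$, and $\partial f$ is the restriction of $\partial F$ to $S\cup T$.

Let $g\in\Gamma_0(\mathbb R^2)$ be an antiderivative of $\partial f$. The points of each side of the square share a subgradient normal to that side. So $g$ is constant on $S$, and we may assume that $g=1$ there. The points of $T\cup\{e_1\}$ share the subgradient $e_1$, so $g(x)=x_1$ on $T$. Hence $g(0)\le0$, and $g\le F$ by convexity. The subgradients $\pm\lambda e_i$ at $\pm e_i$, for $\lambda\ge1$, give $g\ge F$. Thus $g=F$, and (1) holds.

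Yet $\operatorname{Im}\partial f$ misses the open unit ball of the $\ell_1$ norm. Moreover, for $y=(-\frac12,0)$ and $y^*=0$, the infimum in (6) is at least $\frac12$.

Following [8, Definition 5.4], a Banach space $X$ is an *SDPD space* if, for every epi-pointed $f\in\Gamma_0(X)$, the equality
$$\partial f^*(u)=\overline{X\cap\partial f^*(u)}^{\,w^{**}}\tag{9}$$
holds on a dense subset of $U_f$. Spaces with the RNP are SDPD [8], while the function $F$ of Example 5.1 shows that $c_0$ is not. The last question of [8] asks how far SDPD spaces are from spaces with the RNP; see [22] for a further study of this property. We show that the two classes differ.

Let $X$ be Banach, let $f\in\Gamma_0(X)$ be epi-pointed, and put $\phi=f^*$. Fix an open ball $\Omega\subseteq U_f$ on which $\phi$ is $k$-Lipschitz, with $k>0$. Give $Z=kB_{X^{**}}$ the topology $w^{**}$, and consider the closed subset
$$G=\{(u,z)\in\Omega\times Z:z\in\partial\phi(u)\}$$
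of $\Omega\times Z$, with first projection $\pi$. A *cylinder* is a set $\{z\in Z:z|_L\in V_0\}$, where $L\subseteq X^*$ is a finite-dimensional subspace and $V_0\subseteq L^*$ is open. Cylinders form a base of $Z$.

**Lemma 5.4.** *Let $A\subseteq G$ be nonempty and open, and let $W$ be a cylinder that meets $\partial\phi(u)$ for every $u\in\pi(A)$. Then $G\cap(\pi(A)\times W)$ has nonempty interior in $G$.*

*Proof.* Shrinking $A$, we may assume that $A=G\cap(O\times V)$, with $O$ open and $V$ a cylinder. Choose one space $L$ such that $V$ and $W$ are defined by open sets $V_0,W_0\subseteq L^*$. The map $T(u)=\partial\phi(u)|_L$ is bounded and has closed graph $G_L\subseteq\Omega\times L^*$. So it is upper semicontinuous, with nonempty compact convex values.

By Fort's theorem [11], an upper semicontinuous map from a Baire space to the nonempty compact subsets of a metric space is Hausdorff continuous on a dense set. Hence the map $(u,a)\mapsto T(u)$ on $G_L$ is continuous at some $(u_0,a_0)\in G_L\cap(O\times V_0)$. The set $P=T(u_0)$ meets $W_0$, so we can choose $b_0\in W_0$ in the relative interior of $P$.

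We claim that $T(u_n)\to P$ whenever $(u_n,b_n)\to(u_0,b_0)$ in $G_L$. Choose a subspace $E\subseteq L$ such that restriction to $E$ maps the affine hull of $P$ bijectively onto $E^*$. Fix a Euclidean norm $|\cdot|$ on $E$, and let $l_n$ minimize
$$l\mapsto\phi(u_n+l)-\langle a_0,l\rangle+|l|^2$$
on a small fixed closed ball of $E$ centered at $0$. These functions converge uniformly to a function whose only minimizer is $0$, so $l_n\to0$.

Put $v_n=u_n+l_n$. The optimality condition and the chain rule give, for large $n$, points $a_n\in T(v_n)$ with $a_n|_E\to a_0|_E$. Every cluster point of $(a_n)$ lies in $P$ and agrees with $a_0$ on $E$. Thus $a_n\to a_0$, and the choice of $(u_0,a_0)$ gives $T(v_n)\to P$.

Since $b_0|_E$ is interior to $P|_E$, the point $b_n|_E$ is interior to the convex set $T(v_n)|_E$ for large $n$. By monotonicity, $\langle a-b_n,l_n\rangle\ge0$ for all $a\in T(v_n)$. This forces $l_n=0$, and the claim follows.

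By the claim, all $(u,b)$ in some neighborhood of $(u_0,b_0)$ in $G_L$ satisfy $u\in O$, $b\in W_0$ and $T(u)\cap V_0\ne\emptyset$. The preimage of this neighborhood under the continuous surjection $(u,z)\mapsto(u,z|_L)$ has nonempty interior in $G$ and is contained in $\pi(A)\times W$. □

**Theorem 5.5.** *A Banach space whose closed unit ball is Polish in the weak topology is an SDPD space.*

*Proof.* It suffices to find, in each ball $\Omega$ as above, one point satisfying (9). The hypothesis implies that $X^*$ is separable, that $Z$ is compact and metrizable, and that $X\cap Z$ is a $G_\delta$ subset of $Z$. In particular, $G$ is Polish.

By [19, Proposition 1], every point of $\partial f^*$ is a norm$\,\times\,w^{**}$ limit of points $(x^*,x)$ with $x^*\in\partial f(x)$. Thus $G\cap(\Omega\times X)$ is a dense $G_\delta$ in $G$. Write it as $\bigcap_mG_m$, with each $G_m$ open and dense.

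Fix a countable base of cylinders of $Z$, and write each member $W$ as a countable union of compact sets $K$. For each triple $(m,W,K)$, put
$$S=\{(u,z)\in G:\ \partial\phi(u)\cap K\ne\emptyset,\ \ G_m\cap(\{u\}\times W)=\emptyset\}.$$
We show that $S$ is nowhere dense. Otherwise, $S$ is dense in a nonempty set $A=G\cap(O\times V)$, with $O$ open and $V$ a cylinder. The set $\{u\in\Omega:\partial\phi(u)\cap K\ne\emptyset\}$ is closed in $\Omega$, so it contains $\pi(A)$. Lemma 5.4 and the density of $G_m$ give a nonempty open set
$$A'\subseteq G_m\cap(\pi(A)\times W).$$
Since $\pi(A')\subseteq\pi(A)$, the cylinder $V$ meets $\partial\phi(u)$ for all $u\in\pi(A')$. A second use of the lemma gives a nonempty open set
$$A''\subseteq G\cap(\pi(A')\times V)\subseteq A.$$
For $u\in\pi(A')$, the set $G_m$ meets $\{u\}\times W$. So $A''$ misses $S$, a contradiction.

By Baire's theorem, some $(u,z)\in G$ lies outside all the sets $S$. For this $u$, the section of each $G_m$ is open and dense in the compact set $\partial\phi(u)$. The intersection of these sections is $X\cap\partial\phi(u)$, and it is dense by Baire's theorem again. This is (9). □

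**Corollary 5.6.** *The standard predual of the James tree space is an SDPD space without the RNP.*

*Proof.* This space has a separable dual and fails the RNP [12], and it has the point of continuity property [4]. A Banach space with separable dual and the point of continuity property has a weakly Polish unit ball [9, Theorem A]. Theorem 5.5 therefore applies. □
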